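# A short proof of the Hellinger oracle inequality for covariate-driven Poisson processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the oracle inequality of Yara and Terada for maximum likelihood estimation of a Poisson intensity with covariates. The local entropy condition and the exponential tail bound are retained, and the candidate intensities may vanish. The proof chains along a decreasing sequence of upper bounds for the log-likelihood ratio. Every link after the first is nonpositive, so its empirical mean has a sub-Gaussian upper tail under a second moment condition alone. This removes the adaptive truncation on which the usual bracketing inequalities rest. No theorem from empirical process theory is invoked, and all constants are explicit.

## 1 Introduction

When point patterns are recorded under varying conditions, the event rate can be close to zero at some locations and covariate values. A fitted intensity may then have infinite Kullback–Leibler risk even though it is accurate in Hellinger distance. Model selection under Hellinger-type loss in this setting was studied by Sart (2015). For the maximum likelihood estimator, Yara and Terada (n.d., Theorem 1; 2026, Theorem 3.2) proved an oracle inequality in terms of local bracketing entropy, from which they derived rates for neural networks. Our purpose is to simplify the proof of that inequality.

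Their argument follows van de Geer (2000). It compares the likelihood at a reference intensity and at a midpoint, verifies a Bernstein condition for Poisson sums, and applies a uniform Bernstein-type inequality on successive shells. Much of the difficulty lies in the uniform inequality. Its standard proofs (van de Geer, 2000; Massart, 2007; van de Geer and Lederer, 2013) use the adaptive truncation of Bass (1985) and Ossiander (1987); see also Pollard (2002). One chooses a threshold at each scale, stops the chain at a scale that depends on the sample point, and controls the errors caused by stopping. General results on sieve likelihood estimation (Wong and Shen, 1995; Kaji, 2026) also rely on bracketing inequalities of this kind.

We show that truncation is unnecessary. Only an upper deviation is needed, and a chain that approaches its target from above has nonpositive increments. For such increments the Chernoff bound is sub-Gaussian at every deviation level. One evaluation of the Poisson generating functional supplies all the required moment bounds, for the event sum and the integral term together.

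The ingredients are classical. Running minima of upper brackets, and the summation of entropies across scales, already occur in the truncation proofs (van de Geer and Lederer, 2013, Section 6). One-sided bracketing inequalities were used by Shen and Wong (1994). The sub-Gaussian lower tail for sums of nonnegative variables can be found in Maurer (2003). We measure increments by the Bernstein "norm" of van der Vaart and Wellner (1996). The midpoint comparison (Birgé and Massart, 1993; van de Geer, 2000) and the final peeling step are those used by Yara and Terada. Our contribution is to use the sign of the increments in place of truncation, for which we know of no earlier source.

## 2 Model and loss function

### 2.1 Observations and likelihood

Let $\nu$ be a finite measure on a compact set $A\subset\mathbb R^{d_x}$. The data are $n$ independent copies $(Z_i,X_i)$ of a pair $(Z,X)$. The covariate $Z\in[0,1]^{d_z}$ has law $P_Z$. Given $Z$, the counting measure $X$ is a Poisson process with intensity $S_0(\cdot\mid Z)\,d\nu$, where $S_0\ge0$ is bounded and measurable.

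For a class $\mathcal F_n$ of nonnegative measurable intensities, let $\widehat S_n$ be a measurable minimizer over $\mathcal F_n$ of
$$
\ell_n(S)=\frac1n\sum_{i=1}^n\left\{\int_A S(x\mid Z_i)\,d\nu(x)-\int_A\log S(x\mid Z_i)\,dX_i(x)\right\},
$$
with $\log0=-\infty$. We write $P$ for the law of $(Z,X)$ and $P_n$ for the empirical measure. In integrals against $X$ or $\nu$, the argument $(x\mid Z)$ is suppressed.

We use two facts about the Poisson process. For measurable $g\ge0$,
$$
\mathbb E\left[\int g\,dX\,\Big|\,Z\right]=\int gS_0\,d\nu,
\qquad
\mathbb E\left[e^{\int\log(1+g)\,dX}\,\Big|\,Z\right]=e^{\int gS_0\,d\nu}. \tag{1}
$$
Both hold because, given $Z$, the pattern consists of a Poisson number of independent points with density proportional to $S_0$ (Last and Penrose, 2017, Chapter 3). In particular, the second expectation is the series $e^{-\int S_0d\nu}\sum_{m\ge0}\{\int(1+g)S_0\,d\nu\}^m/m!$.

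### 2.2 Hellinger loss and brackets

Put $\mu=\nu\otimes P_Z$ and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The covariate-averaged squared Hellinger distance is
$$
\widetilde H^2(S_1,S_2)=\tfrac12\big\|\sqrt{S_1}-\sqrt{S_2}\big\|^2 .
$$
For measurable $l\le u$, the bracket $[l,u]$ is the set of functions $q$ with $l\le q\le u$ pointwise. Its width is $\|u-l\|$. The least number of brackets of width at most $\varepsilon$ that cover a class $\mathcal Q$ is denoted by $N_{2,B}(\varepsilon,\mathcal Q,\mu)$.

## 3 The oracle inequality with explicit constants

Suppose that, for constants $F,c_0>0$ and a reference intensity $S_n^*\in\mathcal F_n$,
$$
0\le S\le F\quad\text{for all }S\in\mathcal F_n,\qquad S_0\le c_0^2S_n^*. \tag{2}
$$
Set
$$
K=(1+2c_0^2)\{1+F\nu(A)\},\qquad C_0=2000K,\qquad C_1=289(1+c_0)^2,
$$
and fix any $0<c_*\le1/(300K)$. The local class and its entropy integral are
$$
\mathcal Q_n(\delta)=\left\{\sqrt{\frac{S+S_n^*}{2}}:\ S\in\mathcal F_n,\ \widetilde H\left(\frac{S+S_n^*}{2},S_n^*\right)\le\delta\right\},
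$$
$$
J_n(\delta)=\delta\vee\int_{c_*\delta^2}^{\delta}\sqrt{\log N_{2,B}(\varepsilon,\mathcal Q_n(\delta),\mu)}\,d\varepsilon .
$$
The integral is taken to be zero if $c_*\delta^2>\delta$.

**Theorem 1 (Oracle inequality of Yara and Terada).** *Assume (2). Let $\Psi_n\ge J_n$, with $\Psi_n(\delta)/\delta^2$ nonincreasing, and let $\delta_n>0$ satisfy $\sqrt n\,\delta_n^2\ge C_0\Psi_n(\delta_n)$. For every $\delta\ge\delta_n$,*
$$
\mathbb P\left(\widetilde H^2(\widehat S_n,S_0)>C_1\{\delta^2+\widetilde H^2(S_n^*,S_0)\}\right)\le\exp(-n\delta^2/C_0^2). \tag{3}
$$
*Moreover,*
$$
\mathbb E\widetilde H^2(\widehat S_n,S_0)\le C_1\left\{\delta_n^2+\widetilde H^2(S_n^*,S_0)+C_0^2/n\right\}. \tag{4}
$$

Theorem 1 of Yara and Terada (n.d.) follows with $C=C_1C_0^2$ and $c=C_0^{-2}$. As in their longer version (Yara and Terada, 2026), the factor multiplying the approximation error depends on $c_0$ alone.

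## 4 Proof by monotone chaining

Throughout, $\phi(y)=e^y-1-y$. This function is increasing on $[0,\infty)$ and satisfies
$$
\phi(-y)\le y^2/2\le\phi(y),\qquad y\ge0. \tag{5}
$$

### 4.1 Upper bounds for the log-likelihood ratio

Write $s=\sqrt{S_n^*}$, and let $\mathcal B$ be the set of measurable functions $q$ with $s/\sqrt2\le q\le\sqrt F$. It contains $s$ and every class $\mathcal Q_n(\delta)$. By (2),
$$
S_0\le2c_0^2q^2,\qquad q\in\mathcal B. \tag{6}
$$
Since $S_0$ vanishes on $\{s=0\}$, almost surely no event falls in that set. We therefore restrict all integrals against $X$ or $S_0\,d\nu$ to $\{s>0\}$, where every member of $\mathcal B$ is positive.

For $l,u,q\in\mathcal B$, define functions of $(Z,X)$ by
$$
U_{l,u}=\frac1K\left\{\int\log\frac us\,dX-\frac12\int(l^2-s^2)\,d\nu\right\},\qquad f_q=U_{q,q}.
$$
They are integrable by (1), because $S_0|\log(u/s)|\le\sqrt2\,S_0|u-s|/s$ is bounded. Note that $f_s=0$ and, almost surely,
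$$
2K\,P_nf_q=\ell_n(S_n^*)-\ell_n(q^2). \tag{7}
$$

**Lemma 2 (Error of an upper bound).** *If $l\le q\le u$ belong to $\mathcal B$, then*
$$
U_{l,u}\ge f_q,\qquad P\phi(U_{l,u}-f_q)\le\|u-l\|^2.
$$

*Proof.* Put $w=u-l$ and $a=1+2c_0^2$. We have
$$
Y:=U_{l,u}-f_q=\int\log(1+g)\,dX+\int v\,d\nu,
$$
where, using $K\ge1$,
$$
0\le g:=\Big(\frac uq\Big)^{1/K}-1\le\frac{w}{Kq},\qquad
0\le v:=\frac{q^2-l^2}{2K}\le\frac{\sqrt F\,w}{K}.
$$
Thus $Y\ge0$. By (1), $\mathbb E[e^Y\mid Z]=e^M$ with $M=\int(gS_0+v)\,d\nu$. From (6) and $w\le\sqrt F$,
$$
0\le M\le\frac{a\sqrt F}{K}\int w\,d\nu\le1 .
$$
Hence $\phi(M)\le M^2$. Also $g-\log(1+g)\le g^2/2$. Using (1), (6) and the Cauchy–Schwarz inequality, we obtain
$$
\mathbb E[\phi(Y)\mid Z]=\phi(M)+\int\{g-\log(1+g)\}S_0\,d\nu
\le\frac{a^2F\nu(A)+c_0^2}{K^2}\int w^2\,d\nu .
$$
The fraction is at most one. Averaging over $Z$ proves the lemma. ∎

### 4.2 Deviations along a decreasing chain

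The point of the next lemma is that a nonpositive function requires no restriction on $t$.

**Lemma 3 (Deviation of one link).** *Let $\sigma,t>0$, and let $D$ be a measurable function with $P\phi(|D|)\le\sigma^2$. If $D\le0$, or if $t\le n\sigma^2$, then*
$$
\mathbb P\left((P_n-P)D>2\sigma\sqrt{t/n}\right)\le e^{-t}.
$$

*Proof.* Put $\lambda=\sqrt{t/(n\sigma^2)}$. In both cases $\phi(\lambda D)\le\lambda^2\phi(|D|)$. This follows from (5) if $D\le0$, and from the power series of $\phi$ if $\lambda\le1$. Therefore
$$
\log Pe^{\lambda D}\le Pe^{\lambda D}-1\le\lambda PD+\lambda^2\sigma^2 .
$$
By independence, $\mathbb Ee^{n\lambda(P_n-P)D}\le e^t$. Markov's inequality at level $e^{2t}$ gives the result. ∎

**Lemma 4 (Uniform upper deviation).** *Let $0<r\le2K$ and $C_0J_n(r)\le\sqrt n\,r^2$. Outside an event of probability at most $\exp(-nr^2/C_0^2)$,*
$$
(P_n-P)f_q\le\frac{r^2}{8K}\qquad\text{for all }q\in\mathcal Q_n(r).
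$$

*Proof.* Put $t=nr^2/C_0^2$ and $\varepsilon_k=2^{-k}r$. Let $m$ be the largest integer with $\varepsilon_{m+1}\ge c_*r^2$. Then $m\ge0$, since $c_*r\le1/2$, and $\varepsilon_m<4c_*r^2$. Write
$$
N_k=N_{2,B}(\varepsilon_k,\mathcal Q_n(r),\mu),\qquad h_k=\sqrt{\log(2N_k)}\le1+\sqrt{\log N_k}.
$$
Since bracketing numbers are nonincreasing in the width,
$$
\sum_{k=0}^m\varepsilon_kh_k\le2r+2J_n(r)\le4J_n(r)\le4r\sqrt t . \tag{8}
$$

*The chain.* For each $0\le k\le m$, fix a cover of $\mathcal Q_n(r)$ by $N_k$ brackets of width at most $\varepsilon_k$. By clipping the endpoints to $[s/\sqrt2,\sqrt F]$, we may assume that they lie in $\mathcal B$. Given $q\in\mathcal Q_n(r)$, choose a bracket $[l_k,u_k]$ containing $q$ from each cover. Replace $[l_0,u_0]$ by $[l_0\wedge s,u_0\vee s]$, which also contains $s$. This adds at most $\|q-s\|\le\sqrt2\,r$ to its width, so $\|u_k-l_k\|\le3\varepsilon_k$ for every $k$. Define
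$$
V_k=\min_{0\le j\le k}U_{l_j,u_j},\qquad D_0=V_0,\qquad D_k=V_k-V_{k-1}\quad(k\ge1),
$$
where the minimum is pointwise in $(Z,X)$. By Lemma 2, $V_0\ge\dots\ge V_m\ge f_q$. Consequently,
$$
(P_n-P)f_q\le\sum_{k=0}^m(P_n-P)D_k+P(V_m-f_q). \tag{9}
$$
The links satisfy
$$
D_0=U_{l_0,u_0}-f_s,\qquad 0\le-D_k\le U_{l_{k-1},u_{k-1}}-f_q\quad(k\ge1).
$$
Lemma 2 thus gives $P\phi(|D_k|)\le(6\varepsilon_k)^2$ for all $k$. Together with (5), it also bounds the last term of (9):
$$
P(V_m-f_q)\le\{P(U_{l_m,u_m}-f_q)^2\}^{1/2}\le3\sqrt2\,\varepsilon_m\le17c_*r^2. \tag{10}
$$

*The union bound.* As $q$ varies, $D_k$ ranges over at most $N_0\cdots N_k$ fixed functions. Apply Lemma 3 to each of them, with $\sigma=6\varepsilon_k$ and deviation level $t_k=t+\sum_{j\le k}h_j^2$. For $k\ge1$ the lemma applies because $D_k\le0$. For $k=0$ it applies because (8) gives $h_0\le4\sqrt t$, so that $t_0\le17t\le n(6r)^2$. The total exceptional probability is at most
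$$
\sum_{k=0}^mN_0\cdots N_k\,e^{-t_k}=\sum_{k=0}^m2^{-k-1}e^{-t}\le e^{-t}.
$$
Outside the exceptional event, $\sum_{k\ge j}\varepsilon_k\le2\varepsilon_j$ and (8) give, for every $q$,
$$
\sum_{k=0}^m(P_n-P)D_k
\le\frac{12}{\sqrt n}\sum_{k=0}^m\varepsilon_k\Big(\sqrt t+\sum_{j\le k}h_j\Big)
\le\frac{24}{\sqrt n}\Big(r\sqrt t+\sum_{j=0}^m\varepsilon_jh_j\Big)
\le\frac{120\,r^2}{C_0}.
$$
The result follows from (9) and (10), since $120/C_0+17c_*<1/(8K)$. ∎

### 4.3 Proof of Theorem 1

Put
$$
q=\sqrt{\frac{\widehat S_n+S_n^*}{2}},\qquad \rho=\widetilde H(q^2,S_n^*)=\frac{\|q-s\|}{\sqrt2},\qquad b=\widetilde H(S_n^*,S_0).
$$
Since $\rho^2\le F\nu(A)\le K$ and $K\ge1$, we have $\rho\le K$.

The criterion $\ell_n$ is convex, and $\ell_n(\widehat S_n)\le\ell_n(S_n^*)<\infty$ almost surely. Hence $P_nf_q\ge0$ by (7). On the other hand, (1) and $\log y\le y-1$ yield
$$
K\,Pf_q\le\int_{\{s>0\}}(q-s)\frac{S_0-s^2}{s}\,d\mu-\frac12\|q-s\|^2\le2(1+c_0)b\rho-\rho^2 .
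$$
The last step uses $|S_0-s^2|/s\le(1+c_0)|\sqrt{S_0}-s|$, which follows from (2), and the Cauchy–Schwarz inequality. We have obtained the basic inequality
$$
K(P_n-P)f_q\ge\rho^2-2(1+c_0)b\rho. \tag{11}
$$

Consider the event $E=\{\rho>\delta\vee4(1+c_0)b\}$. On $E$, there is an integer $j\ge1$ such that $r=2^j\delta$ satisfies $r/2<\rho\le r$. Then $r\le2K$, $q\in\mathcal Q_n(r)$, and (11) gives
$$
(P_n-P)f_q\ge\frac{\rho^2}{2K}>\frac{r^2}{8K}.
$$
The assumptions on $\Psi_n$ imply $C_0J_n(r)\le\sqrt n\,r^2$ for every $r\ge\delta_n$. Thus, up to a null set, $E$ lies in the union of the exceptional events of Lemma 4 for the radii $2^j\delta\le2K$. Put $\tau=n\delta^2/C_0^2$. Since $\Psi_n(\delta_n)\ge\delta_n$, we have $\tau\ge1$, and therefore
$$
\mathbb P(E)\le\sum_{j\ge1}e^{-4^j\tau}\le\frac1{e^{4\tau}-1}\le e^{-\tau}.
$$

To return from the midpoint to $\widehat S_n$, note that $q\le\widehat S_n^{1/2}+s$, so
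$$
|\widehat S_n^{1/2}-s|\,(\widehat S_n^{1/2}+s)=2|q-s|(q+s)\le4|q-s|\,(\widehat S_n^{1/2}+s).
$$
It follows that $\widetilde H(\widehat S_n,S_n^*)\le4\rho$. Outside $E$, the triangle inequality gives
$$
\widetilde H(\widehat S_n,S_0)\le4\rho+b\le17(1+c_0)(\delta\vee b),
$$
which proves (3).

Finally, let $T=\widetilde H^2(\widehat S_n,S_0)/C_1-b^2$. By (3), $\mathbb P(T>y)\le e^{-ny/C_0^2}$ for $y\ge\delta_n^2$. Hence $\mathbb ET\le\int_0^\infty\mathbb P(T>y)\,dy\le\delta_n^2+C_0^2/n$, which is (4). ∎

## 5 Discussion

The probabilistic content of the proof consists of the Poisson identities (1), Markov's inequality and union bounds. Chaining and peeling remain. The truncation levels, the stopping scales and the resulting error terms are replaced by the telescoping inequality (9). The unbounded number of events in a pattern enters only through the calculation in Lemma 2.

The argument also covers inexact minimization. Suppose that $\widehat S_n\in\mathcal F_n$ satisfies only $\ell_n(\widehat S_n)\le\ell_n(S_n^*)+\eta$ for a constant $\eta\ge0$. The right side of (11) then decreases by $\eta/4$. It is still at least $\rho^2/2$ on the event $\{\rho>\delta\vee8(1+c_0)b\vee\sqrt\eta\}$. Using this event in place of $E$ proves (3) and (4) with $\eta$ added inside the braces and $C_1=33^2(1+c_0)^2$. We have not tried to optimize the constants.
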